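# Model-Free Set Aggregation of Multiple Lagrangian Systems over Persistently Strongly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fully actuated Lagrangian systems that must meet in the nonempty intersection of closed convex sets, each sensed by one system. Meng et al. solved this problem for undirected, uniformly jointly connected switching graphs, using exact models. We give a continuous dynamic control that uses no model and needs no tuning. From every initial state it brings the systems to rest at one point of the intersection, provided that the arcs of infinite total weight form a strongly connected digraph. We assume bounded weights and delays and polynomial bounds on the dynamics, and each system transmits one scalar besides its position. For switching with a dwell time and weights bounded below, this connectivity condition is necessary for any distributed control. For balanced graphs without delays and uniformly bounded dynamics, we also find, up to an absolute constant, the worst-case damping needed by the static model-free control of Meng et al. If in addition the connectivity is uniform, the sets are linearly regular and the damping is large relative to the initial state, their collision avoidance control has an ultimate error of the order of the sensing radius.

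## I. Introduction

Lagrangian equations describe manipulators, vehicles and spacecraft. A basic task for a network of such systems is to gather in a region that no member knows completely. Meng, Yang, Shi, Dimarogonas, Hong and Johansson [1] formulated this task as cooperative set aggregation. Their main theorem on switching graphs [1, Theorem 2] requires an undirected, uniformly jointly connected graph with a dwell time, a bounded target, a large gain, and exact cancellation of the dynamics. The journal version [2] also uses a model-dependent control for switching graphs. The model-free controls of [1] are analyzed only on fixed graphs, and collision avoidance under switching is left open there.

More is known for agents without inertia. Projected consensus [3] has a continuous-time form that converges on uniformly jointly strongly connected digraphs and on infinitely jointly connected bidirectional graphs [4]; see also [5] for cut-balanced graphs. With neither uniformity nor reciprocity, even linear averaging can fail [6]. Cutting-plane consensus [7] does work on digraphs that are merely jointly strongly connected. It is a discrete algorithm for processors that exchange up to $m(m+1)$ numbers in dimension $m$ and query their sets at exactly computed points.

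For uncertain Lagrangian systems, consensus over switching digraphs was obtained in [8], [9], [10] by combining a dynamic reference with adaptive control. These works assume parametric uncertainty and uniform joint connectivity, and have no target sets. The model-independent tracking control of [11] is semi-global and needs known bounds and a dwell time.

This paper makes three contributions.

- The main result, Theorem 2, gives global set aggregation with no knowledge of the dynamics, over every digraph with bounded weights and delays whose persistent arcs form a strongly connected graph. No balance, uniformity, dwell time, gain condition or bounded target is needed. The controller is dynamic and transmits one extra scalar. On approximately reciprocal graphs without delays, which include those of [1], the scalar is unnecessary.
- Theorem 1 shows that the static model-free control of [1] works on balanced, persistently strongly connected graphs, if the damping grows like the square root of the size of the initial state. Explicit periodic orbits show that this order is necessary.
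- Theorem 3 answers the boundedness question of [1, Section V] for balanced, uniformly jointly strongly connected graphs and linearly regular sets, again with damping that depends on the initial state.

Section II contains the preliminaries and the problem definition. Sections III, IV and V treat balanced graphs, general graphs and collision avoidance, and Section VI concludes.

## II. Preliminaries

### A. Convex analysis

For a nonempty closed convex set $\mathcal S\subseteq\mathbb R^m$, let $P_{\mathcal S}$ be the Euclidean projection and $\|x\|_{\mathcal S}=\|x-P_{\mathcal S}(x)\|$. For $y\in\mathcal S$,
$$(x-y)^T(x-P_{\mathcal S}(x))\ge\|x\|_{\mathcal S}^2,\qquad \|P_{\mathcal S}(x)-y\|^2\le\|x-y\|^2-\|x\|_{\mathcal S}^2.\tag{1}$$
We also use the identity
$$2(x-y)^T(x'-x)=\|x'-y\|^2-\|x-y\|^2-\|x'-x\|^2.\tag{2}$$

Given $\xi=(\xi_1,\dots,\xi_n)$, fix $\varepsilon_\xi\in(0,1]$ no larger than a quarter of any nonzero $\|\xi_i-\xi_j\|$. If $\xi_i\ne\xi_j$, $\|x-\xi_i\|\le\varepsilon_\xi$ and $\|x'-\xi_j\|\le\varepsilon_\xi$, then $\|x'-x\|\ge2\varepsilon_\xi$. Hence
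$$\|x'-\xi_i\|\le\tfrac32\|x'-x\|.\tag{3}$$

### B. Graph theory

The nodes are $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Node $i$ receives from node $j$ at time $t$ when $a_{ij}(t)>0$. Throughout, the weights are measurable and nonnegative, $a_{ii}=0$, and $\sum_ja_{ij}(t)\le d^*$. We put $\Lambda=1+2d^*$.

The *persistent graph* $\mathcal G_\infty$ consists of the arcs $(j,i)$ with $\int_0^\infty a_{ij}=\infty$. For $S\subset\mathcal V$, let $a(S)=\sum_{i\in S,\,j\notin S}a_{ij}$. The switching graph is called

- *balanced* if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$;
- *uniformly jointly strongly connected* if there are $T,\delta>0$ such that, for every $t$, the arcs with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected graph;
- *approximately reciprocal* [12] if there are $K\ge1$ and $\beta\ge0$ such that $\int_{t_1}^{t_2}a(S)\le K\int_{t_1}^{t_2}a(S^c)+\beta$ for all $S$ and $t_1\le t_2$.

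Each of the first two properties implies the third. The graphs of [1, Theorem 2] have all three.

The next lemma is essentially [12, Theorem 3]. We include a short proof.

**Lemma 1.** *For an approximately reciprocal graph there are $\pi_*>0$ and a locally absolutely continuous probability vector $\pi(t)$ such that $\pi_i(t)\ge\pi_*$ and $\dot\pi_i=\pi_i\sum_ja_{ij}-\sum_j\pi_ja_{ji}$.*

*Proof.* Solve the equation backward from the uniform vector at a time $t_f$. In reversed time, mass moves from $i$ to $j$ at rate $\pi_ia_{ij}$, so $\pi$ remains a positive probability vector. Let $\Sigma_l$ be the sum of its $l$ smallest entries, so that $\Sigma_n=1$.

Suppose that $\Sigma_{l+1}\ge(K+2)\epsilon$ at all times. Initially $\Sigma_l\ge\Sigma_{l+1}/2>\epsilon$. On an interval where $\Sigma_l\le\epsilon$, the other entries are at least $(K+1)\epsilon$. The set $S$ of the $l$ smallest entries is therefore constant there, and in reversed time
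$$\dot\Sigma_l\ge\Sigma_l\,(Ka(S^c)-a(S)).$$
Hence $\Sigma_l\ge\epsilon e^{-\beta}$ at all times. By induction, $\Sigma_1\ge\pi_*:=(e^{-\beta}/(K+2))^{n-1}$. Now let $t_f\to\infty$ along a sequence for which $\pi(0)$ converges. ∎

### C. Differential inequalities

**Lemma 2.** *Let finitely many functions $\phi_l$ be continuous on $[t_1-h,t_2)$ and locally absolutely continuous on $[t_1,t_2)$. Put $\bar\phi(t)=\max_l\max_{[t_1-h,t]}\phi_l$. Suppose that almost everywhere*
$$\dot\phi_l\le c(\bar\phi-\phi_l)+\gamma(t),$$
*where $c\ge0$ and $\gamma\ge0$ is locally integrable. Then $\bar\phi(t)\le\bar\phi(t_1)+\int_{t_1}^t\gamma$. If $\bar\phi(t_1)+\int_{t_1}^{t_2}\gamma<\epsilon$, the hypothesis is needed only at times when $\bar\phi<\epsilon$.*

*Proof.* Let $G(t)$ be the claimed bound, and let $\Phi(t)=\max_l\max_{[t_1,t]}(\phi_l-G)_+$. Since $G$ is nondecreasing, $\bar\phi\le G+\Phi$. Where $\phi_l>G$, the derivative of $\phi_l-G$ is thus at most $c\Phi$. So $\Phi(t)\le c\int_{t_1}^t\Phi$, and $\Phi=0$ by Gronwall's inequality. For the last claim, apply this up to a supposed first time at which $\bar\phi=\epsilon$. ∎

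### D. Problem Definition

As in [1], the agents are fully actuated and free of potential forces:
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i,\qquad q_i\in\mathbb R^m.\tag{4}$$
The matrix $M_i$ is continuously differentiable, symmetric and positive definite, $C_i$ is continuous, and $\dot M_i=C_i+C_i^T$. We use one of two growth conditions.

**(B)** There are $k_m,k_M>0$ and $k_C\ge0$ with $k_mI\le M_i\le k_MI$ and $\|C_i\|\le k_C\|\dot q_i\|$.

**(P)** There are $c,p\ge0$ with $\|M_i\|,\|M_i^{-1}\|\le c(1+\|q_i\|)^p$ and $\|C_i\|\le c(1+\|q_i\|)^p\|\dot q_i\|$.

Condition (B) is the standard one used in [1], and it implies (P).

**Assumption 1.** The targets $\mathcal X_1,\dots,\mathcal X_n$ are closed and convex, and $\mathcal X_0=\bigcap_i\mathcal X_i\ne\emptyset$.

**Definition 1.** A solution *achieves set aggregation* if it exists for all future times and there is $x^*\in\mathcal X_0$ such that $q_i(t)\to x^*$ and $\dot q_i(t)\to0$ for all $i$.

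Solutions are taken in the sense of Carathéodory, and our convergence results hold for every maximal solution. Symbols without an index denote stacked vectors or block diagonal matrices. The kinetic energy is $E=\frac12\dot q^TM\dot q$.

**Remark 1.** Definition 1 is stronger than that of [1], which does not require the positions to converge. As in [1], agent $i$ measures $\dot q_i$ and senses its target only through $q_i-P_{\mathcal X_i}(q_i)$ at its actual position. It cannot evaluate projections at virtual points, as it would need to do in order to run [4] or [7] in software and track the output.

## III. Cooperative aggregation over balanced switching communication graphs

The control used in [1] for fixed graphs is
$$\tau_i=-k\dot q_i+u_i,\qquad u_i=-(q_i-P_{\mathcal X_i}(q_i))+\sum_ja_{ij}(t)(q_j-q_i),\tag{5}$$
with $k>0$. We measure the initial state by
$$L_0^2=\min_{x\in\mathcal X_0}\sum_i\|q_i(0)-x\|^2+\frac{2E(0)}\Lambda.$$

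**Theorem 1.** *Let Assumption 1 and (B) hold. Let the graph be balanced, with $\mathcal G_\infty$ strongly connected. Then (4) with (5) achieves set aggregation if*
$$k^2>\Lambda\,(k_M+3k_CL_0).\tag{6}$$

*Proof.* Put
$$D=\sum_i\|q_i\|_{\mathcal X_i}^2+\frac12\sum_{i,j}a_{ij}\|q_i-q_j\|^2.$$
The Cauchy–Schwarz inequality gives $\|u\|^2\le\Lambda D$. Choose any $\xi_i\in\mathcal X_i$ and let $y=q-\xi$. By balance, $\sum a_{ij}\|y_i\|^2=\sum a_{ij}\|y_j\|^2$. Hence (1) and (2) give
$$y^Tu\le-D+\Delta_\xi,\qquad\Delta_\xi=\frac12\sum_{\xi_i\ne\xi_j}a_{ij}\|q_j-\xi_i\|^2.\tag{7}$$

Consider the following function, which has a cross term of the kind used in [1], [11]:
$$V_\xi=\frac12\|y\|^2+\frac1ky^TM\dot q+\frac{2E}\Lambda.$$
Since $\|M\dot q\|^2/k^2\le2E/\Lambda$,
$$\tfrac16\big(\|y\|^2+2E/\Lambda\big)\le V_\xi\le\tfrac43\big(\|y\|^2+2E/\Lambda\big).\tag{8}$$
We have $\frac d{dt}(M\dot q)=C^T\dot q-k\dot q+u$ and $\dot E=u^T\dot q-k\|\dot q\|^2$. Therefore
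$$k\dot V_\xi\le-\Big(\sqrt D-\frac{k\|\dot q\|}{\sqrt\Lambda}\Big)^2-\Big(\frac{k^2}\Lambda-k_M-k_C\|y\|\Big)\|\dot q\|^2+\Delta_\xi.\tag{9}$$

First let every $\xi_i$ be the minimizer in the definition of $L_0$, so that $\Delta_\xi=0$. While the second bracket in (9) is positive, $V_\xi$ does not increase, and (8) gives $\|y\|\le\sqrt8L_0$. By (6), the bracket then stays above a positive constant. So the solution is bounded and global, and (9) shows that $\|\dot q\|^2$ and $D$ are integrable.

Consequently there are times $t_l\to\infty$ along which $(q,\dot q)$ tends to some $(\xi,0)$ with $\xi_i\in\mathcal X_i$. Use this new $\xi$ in (9). When $V_\xi<\varepsilon_\xi^2/6$, (8) and (3) give $k\dot V_\xi\le k_C\|\dot q\|^2+3D$, which is integrable. Lemma 2, started at $t_l$ with $l\to\infty$, yields $V_\xi\to0$. Thus $q\to\xi$ and $\dot q\to0$.

Finally, integrability of $D$ forces $\xi_i=\xi_j$ on every persistent arc. The limits therefore coincide and lie in $\mathcal X_0$. ∎

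**Remark 2.** The closed loop of [1, Theorem 2] is the case $M_i=I$, $C_i=0$. There, (6) reads $k>\sqrt{1+2d^*}$ for all initial states. The explicit condition in [1] is $k>2+d^*/2$, with $d^*$ equal to $n-1$ times the largest weight.

Condition (6) is optimal up to an absolute factor, even on a fixed undirected graph with smoothly varying weights.

**Proposition 1.** *Let $d^*\ge1$, $k_M>0$ and $k_C\ge0$. There are six planar agents satisfying (B), with $\mathcal X_i=\{0\}$, that have the following property. Suppose that $k,L>0$ and*
$$k^2\le\Lambda(k_M+k_CL)/12000.$$
*Then there are smooth symmetric weights in $[d^*/6,d^*/2]$ on the edges of $K_{3,3}$, with row sums $d^*$, for which (4) with (5) has a periodic solution with $L_0\le L$. Along this solution $\|q_i\|\ge L/30$ and $\|q_i-q_j\|\ge L/30$ for $i\ne j$.*

*Proof.* Let $\mu_0=k_M/48$, $\kappa=k_C/(4\mu_0)$ and $\mu(\ell)=\mu_0(2-\cos\kappa\ell)$. Take $M_i=\mu_iI$, where $\mu_i(q)=\mu(\|q\|)$ for $i\le3$ and $\mu_i(q)=16\mu(\|q\|/2)$ for $i\ge4$. The Coriolis matrix is
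$$C_i=\tfrac12\big((\nabla\mu_i^T\dot q_i)I+\dot q_i\nabla\mu_i^T-\nabla\mu_i\dot q_i^T\big).$$
In the plane its norm is $\frac12\|\nabla\mu_i\|\|\dot q_i\|$, so (B) holds.

If $\kappa L/6<\pi/2$, put $\ell=L/6$. Otherwise, let $\ell$ be the largest number in $(0,L/6]$ with $\sin\kappa\ell=1$. In both cases $\ell\ge L/30$, $\mu'(\ell)\ge0$, and
$$H:=\mu(\ell)+\frac{\ell\mu'(\ell)}2\ge\frac{\mu_0(1+\kappa L/6)}{10}\ge\frac{k_M+k_CL}{480}.$$
Set $\nu=\sqrt{(1+d^*)/H}$ and $\epsilon=k\nu/d^*$. Since $\Lambda(1+d^*)\le6(d^*)^2$, we have $\epsilon<1/2$.

Identify the plane with $\mathbb C$, with imaginary unit $\iota$. For $i\le3<j$, define
$$q_i=\ell e^{\iota\theta_i},\quad\theta_i=\nu t+\tfrac{2\pi i}3,\qquad q_j=2\ell e^{\iota\theta_j},\quad\theta_j=-\tfrac{\nu t}4+\tfrac{2\pi j}3,$$
$$a_{ij}=a_{ji}=\tfrac{d^*}3\big(1+\epsilon\sin(\theta_j-\theta_i)\big).$$
The sums of $e^{\iota\theta}$ and of $e^{2\iota\theta}$ over either triangle vanish. Hence the row sums equal $d^*$, and
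$$u_i=(-1-d^*+\iota\epsilon d^*)q_i,\qquad u_j=(-1-d^*-\iota\epsilon d^*/4)q_j.$$
On these circles, $M\ddot q+C\dot q+k\dot q$ has components $(-\nu^2H+\iota k\nu)q_i$ and $(-\nu^2H-\iota k\nu/4)q_j$. These equal $u_i$ and $u_j$, so the motion is a solution.

All the distances in the statement are at least $\ell$. Finally, $L_0^2=15\ell^2(1+\mu(\ell)\nu^2/\Lambda)\le30\ell^2\le L^2$. ∎

When $k_C>0$, no fixed damping makes (5) globally convergent for these six agents under all such weights.

## IV. Cooperative aggregation over general switching communication graphs

We now allow arbitrary digraphs and measurable delays $h_{ij}(t)\in[0,h]$. Agent $i$ keeps a reference velocity $v_i\in\mathbb R^m$, a gain $g_i$, and two scalar *scores* $\rho_i,\eta_i$. When $a_{ij}(t)>0$, it receives
$$\hat q_{ij}=q_j(t-h_{ij}(t)),\qquad\hat\rho_{ij}=\rho_j(t-h_{ij}(t)).$$
With $z_i=q_i+v_i$ and $s_i=\dot q_i-v_i$, the control is
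$$\tau_i=-g_i(1+\|\dot q_i\|^2)\frac{s_i}{\|s_i\|^{1/2}},\qquad\dot g_i=g_i\|s_i\|,\tag{10a}$$
$$\dot v_i=-2v_i-(q_i-P_{\mathcal X_i}(q_i))+\sum_jb_{ij}(\hat q_{ij}-z_i),\tag{10b}$$
$$\dot\rho_i=\eta_i-\rho_i+\|v_i\|^2,\tag{10c}$$
$$\dot\eta_i=\rho_i-\eta_i+\|q_i\|_{\mathcal X_i}^2+\sum_jb_{ij}\big(\hat\rho_{ij}-\eta_i+\|\hat q_{ij}-z_i\|^2\big).\tag{10d}$$
We set $\tau_i=0$ at $s_i=0$, so the torque is continuous. The initial data are continuous on $[-h,0]$, and arbitrary except that $g_i>0$ and $\rho_i,\eta_i\ge0$.

There are two choices of the effective weights $b_{ij}$.

**Design I** (any graph). With $\operatorname{sat}(e)=\min\{1,\max\{0,e\}\}$, let
$$b_{ij}=a_{ij}\operatorname{sat}(e_{ij}),\qquad e_{ij}=\hat\rho_{ij}-\eta_i+\tfrac12\|\hat q_{ij}-z_i\|^2.$$

**Design II** (approximately reciprocal graph, $h=0$). Let $b_{ij}=a_{ij}$. The scores then appear only in the proof, and the agents need only the relative positions of their neighbors.

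Neither design uses the model, the constants in (P), $n$, $d^*$ or $h$.

The scores record the decrease of squared distance to the unknown set $\mathcal X_0$. In Design I, an agent ignores any neighbor that would lower its total score. The square root in (10a) makes the velocity error integrable, and not just square integrable, so that it cannot accumulate during long gaps in communication.

Several ingredients have precedents. Dynamic reference velocities appear in [8], [9], [10], the representation by $2n$ nodes in [1], and increasing gains in high-gain adaptive control [13]. A monotone local value drives agreement in [7], and the score update is related to the averaging of quadratics in [14]. Trapping a trajectory near a cluster point is familiar from paracontractions [15].

### A. Local set aggregation

**Proposition 2.** *Let Assumption 1 and (P) hold, and use Design I or II. Every solution of (4) with (10) is global and bounded, and $\dot q_i$, $v_i$ and $\tau_i$ tend to zero. Each $q_i$ converges to a point $\xi_i\in\mathcal X_i$. No connectivity is required.*

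*Proof.* On the maximal interval of existence, define
$$\sigma(t)=\int_0^t\sum_i\|s_i\|,\qquad F=\sum_i\Big(\|v_i\|^2+\|q_i\|_{\mathcal X_i}^2+\frac12\sum_jb_{ij}\|\hat q_{ij}-z_i\|^2\Big).$$
Below, $c$ denotes constants that may depend on the system and the initial data, but not on time.

*Step 1: a bound on the positions in terms of $\sigma$.* By (10b),
$$\dot q_i=z_i-q_i+s_i,\qquad\dot z_i=P_{\mathcal X_i}(q_i)-z_i+\sum_jb_{ij}(\hat q_{ij}-z_i)+s_i.$$
For any $\xi_i\in\mathcal X_i$, put $\phi_i=\|q_i-\xi_i\|^2$ and $\psi_i=\|z_i-\xi_i\|^2$. From (1) and (2),
$$\begin{aligned}
\dot\phi_i&\le\psi_i-\phi_i-\|v_i\|^2+2\sqrt{\phi_i}\,\|s_i\|,\\
\dot\psi_i&\le\phi_i-\psi_i-\|q_i\|_{\mathcal X_i}^2+2\sqrt{\psi_i}\,\|s_i\|\\
&\quad+\sum_jb_{ij}\big(\|\hat q_{ij}-\xi_i\|^2-\psi_i-\|\hat q_{ij}-z_i\|^2\big).
\end{aligned}\tag{11}$$
Lemma 2, applied to the functions $-\rho_i,-\eta_i$ with $\gamma=0$, shows that the scores stay nonnegative.

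Take all $\xi_i$ equal to one point of $\mathcal X_0$, and let $f_i=\phi_i+\rho_i$ and $f_{n+i}=\psi_i+\eta_i$. Let $\bar f$ be their running maximum, as in Lemma 2. Adding (10c) and (10d) to (11) gives
$$\begin{aligned}
\dot f_i&\le f_{n+i}-f_i+2\bar f^{1/2}\dot\sigma,\\
\dot f_{n+i}&\le f_i-f_{n+i}+\sum_jb_{ij}\big(f_j(t-h_{ij})-f_{n+i}\big)+2\bar f^{1/2}\dot\sigma.
\end{aligned}$$
Lemma 2 yields $\bar f(t)\le\bar f(0)+2\bar f(t)^{1/2}\sigma(t)$, and hence
$$\bar f(t)^{1/2}\le\bar f(0)^{1/2}+2\sigma(t).\tag{12}$$

*Step 2: a bound on $\int F$.* In Design I,
$$\dot\rho_i+\dot\eta_i=\|v_i\|^2+\|q_i\|_{\mathcal X_i}^2+\frac12\sum_jb_{ij}\|\hat q_{ij}-z_i\|^2+\sum_jb_{ij}e_{ij}.\tag{13}$$
Since $b_{ij}e_{ij}\ge0$, we get $\int_0^tF\le2n\bar f(t)$.

In Design II, consider the graph on $2n$ nodes with weight $1$ in both directions between $i$ and $n+i$, and weight $a_{ij}$ from $j$ to $n+i$. A cut that separates some pair $\{i,n+i\}$ has weight between $1$ and $n(2+d^*)$ in each direction. Any other cut has the weights of a cut of the original graph. So this graph is approximately reciprocal, and Lemma 1 provides a vector $\pi$ for it.

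Equations (10c) and (10d) are the averaging dynamics of this graph, with nonnegative sources whose sum is at least $F$. The averaging terms cancel against $\dot\pi$, so
$$\frac d{dt}\sum_i(\pi_i\rho_i+\pi_{n+i}\eta_i)\ge\pi_*F.$$
Thus $\pi_*\int_0^tF\le\bar f(t)$. In both designs, (12) gives
$$\int_0^tF\le c(1+\sigma(t))^2.\tag{14}$$

*Step 3: a bound on $\sigma$.* Fix $t$. By (12) and (P), there is $\Theta=c(1+\sigma(t))^p\ge1$ such that $\|M_i\|,\|M_i^{-1}\|\le\Theta$ and $\|C_i\|\le\Theta\|\dot q_i\|$ on $[0,t]$.

Write $\chi_i=1+\|\dot q_i\|^2$. The Cauchy–Schwarz inequality gives $\|\dot v_i\|^2\le(4+\Lambda)F$, and then
$$\|M_i\dot v_i+C_iv_i\|\le\Theta\sqrt{(5+\Lambda)\chi_iF}.$$
Since $\dot M_i=C_i+C_i^T$,
$$\frac d{dt}(s_i^TM_is_i)=2s_i^T(\tau_i-M_i\dot v_i-C_iv_i).$$
Let $J_i=(s_i^TM_is_i)^{3/4}$. This is a $C^1$ function of $(q_i,s_i)$ whose gradient vanishes at $s_i=0$. Using $\|s_i\|^2/\Theta\le s_i^TM_is_i\le\Theta\|s_i\|^2$, we obtain almost everywhere on $[0,t]$
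$$\begin{aligned}
\dot J_i&\le-\tfrac32\Theta^{-1/4}g_i\chi_i\|s_i\|+\tfrac32\Theta^{5/4}\sqrt{(5+\Lambda)\chi_i\|s_i\|F}\\
&\le-\Theta^{-1/4}g_i\chi_i\|s_i\|+\tfrac98(5+\Lambda)\Theta^{11/4}F/g_i\\
&\le-\dot g_i/\Theta+c\,\Theta^3F.
\end{aligned}\tag{15}$$
The second line is Young's inequality. The third uses $\chi_i\ge1$, $\Theta\ge1$ and $g_i\ge g_i(0)$.

Integrating (15) and using (14) gives $g_i(t)\le c(1+\sigma(t))^{4p+2}$. On the other hand, (10a) gives $\prod_ig_i(t)=e^{\sigma(t)}\prod_ig_i(0)$. Therefore
$$e^{\sigma(t)}\le c(1+\sigma(t))^{n(4p+2)},$$
and $\sigma$ is bounded.

It follows from (12), (14) and (15) that all states are bounded. The solution is therefore global, and $F$ and $\|s_i\|$ are integrable. The integrable functions $\|s_i\|$, $\|v_i\|^2$ and $\|q_i\|^2_{\mathcal X_i}$ are Lipschitz in time, so they tend to zero. Hence $\dot q_i\to0$ and $\tau_i\to0$.

*Step 4: convergence of the positions.* Choose $t_l\to\infty$ such that $q(t_l)\to\xi$. Then $\xi_i\in\mathcal X_i$, and we use this $\xi$ in (11). Let $\bar\phi$ be the running maximum of all $\phi_i,\psi_i$ from time $t_l-h$. Since $\dot q\to0$ and $v\to0$, we have $\bar\phi(t_l)\to0$ as $l\to\infty$.

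Suppose that $\bar\phi<\varepsilon_\xi^2$. If $\xi_j=\xi_i$, then $\|\hat q_{ij}-\xi_i\|^2\le\bar\phi$. Otherwise, (3) bounds this quantity by $\frac94\|\hat q_{ij}-z_i\|^2$. So (11) has the form required in Lemma 2, with constant $1+d^*$ and the integrable function $\gamma=3F+2\dot\sigma$. For large $l$ we conclude that
$$\sup_{t\ge t_l}\bar\phi(t)\le\bar\phi(t_l)+\int_{t_l}^\infty\gamma.$$
The right side tends to zero, so $q(t)\to\xi$. ∎

### B. Global set aggregation

A control is called *distributed* if the torque and messages of each agent depend only on its own state, its own target and the data it has received.

**Theorem 2.**

1. *Let Assumption 1 and (P) hold, and let $\mathcal G_\infty$ be strongly connected. For any bounded measurable delays, (4) with (10) and Design I achieves set aggregation from every initial state. All controller states are bounded, and the torques tend to zero.*
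2. *If in addition the graph is approximately reciprocal and there are no delays, the same holds for Design II.*
3. *Suppose that the arc set switches with a positive dwell time and that the nonzero weights have a positive lower bound. If $\mathcal G_\infty$ is not strongly connected, then no distributed control achieves set aggregation for all initial times and all targets satisfying Assumption 1.*

*Proof.* For parts 1 and 2, Proposition 2 leaves only to show that the limits $\xi_i$ coincide.

In Design I, (13) shows that $\rho_i+\eta_i$ is nondecreasing. It is bounded, so it converges, and every term on the right of (13) is integrable. By (10c) and (10d), the derivative of $\rho_i-\eta_i$ equals $-2(\rho_i-\eta_i)$ plus an integrable function. Thus $\rho_i$ and $\eta_i$ have a common limit $\rho_i^\infty$, and
$$e_{ij}(t)\to\rho_j^\infty-\rho_i^\infty+\tfrac12\|\xi_j-\xi_i\|^2.$$
The function $a_{ij}e_{ij}\operatorname{sat}(e_{ij})$ is integrable, so this limit cannot be positive on a persistent arc. Hence
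$$\rho_i^\infty\ge\rho_j^\infty+\tfrac12\|\xi_i-\xi_j\|^2\qquad\text{for every arc }(j,i)\text{ of }\mathcal G_\infty.$$
Each such arc lies on a directed cycle. Summing around the cycle gives $\xi_i=\xi_j$, and strong connectivity proves part 1.

In Design II, $a_{ij}\|q_j-z_i\|^2\le2F$ is integrable. This gives $\xi_i=\xi_j$ on every persistent arc directly.

Under the hypotheses of part 3, every nonpersistent arc is absent after some time $t_0$. There is then a nonempty proper set $S\subset\mathcal V$ that receives nothing from $S^c$ after $t_0$. Start the system at $t_0$, and give the agents of $S$ the closed unit ball as their target. Give all other agents the target $\{x\}$, where $\|x\|\le1$. The motion of $S$ does not depend on $x$, so it cannot converge to $\mathcal X_0=\{x\}$ for every $x$. ∎

**Remark 3.** The hypotheses of part 1 do not depend on the initial time. For directed switching with a dwell time and weights bounded above and below, set aggregation is therefore solvable for all targets and initial times exactly when $\mathcal G_\infty$ is strongly connected. No convergence rate can follow from this condition, since the gaps in communication may be arbitrarily long.

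## V. Cooperative aggregation with collision avoidance

Let $0<r<R$ be the safety and sensing radii. The collision avoidance control of [1] is
$$\tau_i=-k\dot q_i+u_i-\frac{\partial U}{\partial q_i},\qquad U=\sum_{i<j}\varphi(\|q_i-q_j\|),\qquad\varphi(d)=\Big(\frac{(R^2-d^2)_+}{d^2-r^2}\Big)^2,\tag{16}$$
for $d>r$, with $u_i$ as in (5). Simulations in [1] show persistent oscillation under switching. Boundedness of the velocities and of the distances to $\mathcal X_0$ is left open there.

As in [1, Theorem 3], we assume *linear regularity*: there is $\lambda$ such that $\|x\|_{\mathcal X_0}\le\lambda\max_i\|x\|_{\mathcal X_i}$ for all $x$.

**Theorem 3.** *Let Assumption 1 and (B) hold, with linearly regular targets. Let the graph be balanced and uniformly jointly strongly connected. There is $c_0$, depending only on $n,d^*,T,\delta,\lambda$, with the following property. Suppose that the initial pairwise distances exceed $r$ and that*
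$$k^2\ge c_0\Big(1+k_M+k_C\big(L_0+\sqrt{U(0)}+R\big)\Big).$$
*Then the solution of (4) with (16) is global, $\inf_t\|q_i(t)-q_j(t)\|>r$ for $i\ne j$, and*
$$\limsup_{t\to\infty}\Big(\min_{x\in\mathcal X_0}\sum_i\|q_i-x\|^2+E+U\Big)\le c_0R^2.$$

*Proof.* Here constants depend only on $n,d^*,T,\delta,\lambda$. We take $c_0\ge8\Lambda$, so that $k\ge1$ and $k^2\ge8\Lambda k_M$. For $x\in\mathcal X_0$ let $y_i=q_i-x$, and put $\omega=n^{3/2}R$.

*Step 1: a multiplier for the repulsive forces.* We borrow the pairwise convex weight of interaction Morawetz estimates [16]. Let
$$\Psi(q)=\sum_{i<j}R\Big(\sqrt{R^2+\|q_i-q_j\|^2}-R\Big),\qquad w=\nabla\Psi.$$
Then $\|w\|\le\omega$, $0\le\Psi\le\omega\|y\|$ and $0\le\nabla^2\Psi\le nI$.

We have $w_i=\sum_l\zeta(q_i-q_l)$, where $\zeta(v)=Rv/\sqrt{R^2+\|v\|^2}$ is a monotone map. Keeping only the terms $l=i,j$ gives
$$(w_i-w_j)^T(q_i-q_j)\ge\sqrt2\,\|q_i-q_j\|^2\qquad\text{if }\|q_i-q_j\|\le R.$$
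Direct differentiation shows that $-d\varphi'(d)\ge4\varphi(d)$. Hence
$$(y-w)^T\nabla U\ge4(\sqrt2-1)U\ge U.\tag{17}$$

*Step 2: a Lyapunov function.* Define
$$W_x=\frac12\|y\|^2-\Psi+\frac1k(y-w)^TM\dot q+\frac{E+U}\Lambda+3\omega^2,\qquad Z_x=\|y\|^2+\frac{E+U}\Lambda+\omega^2.$$
The cross term has modulus at most $\frac14\|y\|^2+\frac14\omega^2+E/(2\Lambda)$, and $\Psi\le\frac18\|y\|^2+2\omega^2$. So $Z_x/8\le W_x\le4Z_x$.

By (7), (17) and $\frac d{dt}(E+U)=u^T\dot q-k\|\dot q\|^2$,
$$k\dot W_x\le-D-U+\omega\sqrt{\Lambda D}+k\sqrt{D/\Lambda}\,\|\dot q\|+\Big(nk_M+k_C(\|y\|+\omega)-\frac{k^2}\Lambda\Big)\|\dot q\|^2.$$
Suppose that
$$k^2>4\Lambda\big(nk_M+k_C(\|y\|+\omega)\big).\tag{18}$$
Young's inequality then gives
$$k\dot W_x\le-Q+\Lambda\omega^2,\qquad Q=\frac14\Big(D+\frac{k^2}\Lambda\|\dot q\|^2\Big)+U.\tag{19}$$

*Step 3: dissipation over a window.* Let $\mathcal I=\int_t^{t+T}Q$. On this window, $\|q(t')-q(t)\|^2\le c\mathcal I$. Comparing with $\int D$ gives $\|q_i(t)\|^2_{\mathcal X_i}\le c\mathcal I$. It also gives $\|q_i(t)-q_j(t)\|^2\le c\mathcal I$ whenever $\int_t^{t+T}a_{ij}\ge\delta$. Connectivity and linear regularity now yield $\min_x\|y(t)\|^2\le c\mathcal I$.

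Moreover, $E+U\le Q$ and $|\frac d{dt}(E+U)|\le cQ$, so $(E+U)(t)\le c\mathcal I$. Thus $W^*=\min_{x\in\mathcal X_0}W_x$ satisfies
$$W^*(t)\le c_1(\mathcal I+\omega^2)\tag{20}$$
for some $c_1\ge1$.

*Step 4: induction over windows.* Put $B=c_1(1+T\Lambda)\omega^2$ and $A=\max\{B,4\min_xZ_x(0)\}$. Suppose that $W^*(lT)\le A$, which holds for $l=0$. Let $x$ attain the minimum at time $lT$.

At time $lT$, and for as long as (18) holds on $[lT,(l+1)T]$, we have $Z_x\le8(A+T\Lambda\omega^2)$ by (19). In particular, $\|y\|+\omega\le c(L_0+\sqrt{U(0)}+R)$. For large $c_0$ this keeps (18) strict, and the state stays in a compact set without collisions. So the solution exists and (19) holds on the whole window.

Integrating (19) and using (20), we get
$$W^*((l+1)T)-B\le\Big(1-\frac1{c_1k}\Big)\big(W^*(lT)-B\big).$$
This completes the induction. Hence $U$ is bounded, which gives the uniform clearance. It also follows that $\limsup\min_xZ_x\le8(B+T\Lambda\omega^2)\le cR^2$. ∎

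**Remark 4.** The order $R$ of the ultimate distance is optimal when $\mathcal X_0$ is a point and $r/R$ is fixed, because the agents stay more than $r$ apart. For $k_C>0$, the dependence of $k$ on the initial state cannot be removed. Indeed, for $L\ge30R$ the orbits of Proposition 1 also solve (4) with (16), and for each fixed $k$ they can be arbitrarily far from $\mathcal X_0$.

## VI. Conclusions

With bounded weights and delays, Lagrangian agents with unknown, polynomially bounded dynamics can meet in the intersection of their targets whenever the persistent graph is strongly connected. One transmitted scalar besides the position suffices. For switching with a dwell time and weights bounded below, no weaker connectivity does. Under the hypotheses of Theorems 1 and 3, the static controls of [1] also tolerate balanced switching, with a damping whose square-root growth in $L_0$ is unavoidable. We have not determined whether the extra scalar can be dropped on general digraphs, and we have not treated unknown potential forces or unbounded delays.
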